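# Limit Laws and Worst-Case Bounds for Evolutionary Random Policy Search with Continuous Actions

Claude

*Autonomous unpublished manuscript*

Evolutionary Random Policy Search (ERPS) solves finite-state discounted Markov decision processes (MDPs) by sampling actions. Hu, Fu, Ramezani, and Marcus proved that the number $M_\varepsilon$ of iterations it needs to become $\varepsilon$-optimal has finite mean. We determine the asymptotic distribution of $M_\varepsilon$. Suppose that the actions form a convex body in $\mathbb R^d$ and that, at every state, the volume of the actions within $t$ of optimality scales as $t^\beta$. Under continuity and nondegeneracy conditions, $\varepsilon^\beta M_\varepsilon$ converges in distribution and in all moments to a positive limit. Optimal actions need not be unique. When they are unique, the limit is explicit, an exact law of the iterated logarithm holds, and ERPS is asymptotically as accurate as optimizing over every action it has drawn. We also bound the worst case over Lipschitz MDPs on $[0,1]^d$ with $N$ states and horizon $H\ge2$. For uniform exploration, search range at most $1/3$, Lipschitz constant $L\ge 50$, $N/\ln N\ge H$, and small $\varepsilon$, the worst-case mean of $M_\varepsilon$ has exact order $(H+\ln N)(LH^2/\varepsilon)^d$.

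Keywords: Markov decision process, policy iteration, random search, convergence rate, extreme values.

## 1 Introduction

When an MDP has a continuum of actions, the minimization in policy iteration is itself a global optimization problem. The ERPS algorithm of Hu et al. (2005) replaces it by a comparison of the current action with a few random ones. Their Theorem 2 shows that $\mathrm E M_\varepsilon<\infty$. For $N$ states and actions in $\mathbb R^d$, their proof gives a bound of order $\varepsilon^{-dN}$, because it waits for one sampled policy that is good at all states simultaneously. Their Remark 7 points out that the theorem leaves the convergence rate unknown.

This paper gives three results for the same algorithm.

- Theorem 1 is a limit law for the error and for $M_\varepsilon$, under a volume condition on near-optimal actions and some regularity. For smooth problems with nondegenerate interior optima it gives $\mathrm E M_\varepsilon\sim c\,\varepsilon^{-d/2}$, so the exponent does not involve $N$.
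- Theorem 2 assumes in addition that optimal actions are unique. It computes the limit and the exact almost sure rate.
- Theorem 3 bounds the worst case over a Lipschitz class from both sides for small $\varepsilon$. The bounds match when $N/\ln N\ge H$.

We now review related work. Evolutionary policy iteration (Chang et al. 2005) converges with probability one for finite action sets. For pure random search on a single function, Weibull limits are classical (de Haan 1981; see Chia and Glynn 2013 for noisy evaluations). So is the law of the iterated logarithm for sample minima (Robbins and Siegmund 1972). Tian, Young, and Sutton (2022) analyze a value iteration that compares sampled actions with a best-so-far action. Their bound depends on the smallest probability of sampling a given action, so it is confined to finite action sets. We use their observation that such a method can collect improvements at different states at different times.

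The closest asymptotic result is that of Dai and Zhang (2026). They study a controller that receives a fresh pool of actions at every visit, and they find the deterministic leading term of its value gap as the pool grows, allowing tied optimal actions. Our volume condition, and the marking of near-optimal samples by their transition rows, follow their work. ERPS differs because it has memory. It keeps one action per state, judges each sample against a random value function that changes over time, and draws samples near the action it has kept. With ties it may discard an action and need it later. Its limit is therefore random, and is described by the invariant law of a jump process.

Sections 2 and 3 give the setting and the algorithm. Section 4 proves the limit theorems, Section 5 treats the worst case, and Section 6 lists open questions.

## 2 Problem Setting

The state space $X$ has $N$ elements, and the action space $A$ is a metric space. The cost $R(x,a)$ is bounded and nonnegative, and $P_x(a)$ is the row of transition probabilities. Both are measurable in $a$. The discount factor is $\alpha\in(0,1)$, and $H=1/(1-\alpha)$.

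A stationary policy $\pi$ has transition matrix $P_\pi$ and value function $J^\pi$. The optimal value function is $J^*$. We write $\|\cdot\|$ for the maximum norm, and vector inequalities are componentwise.

The *advantage* of an action is
$$\Delta(x,a)=R(x,a)+\alpha P_x(a)J^*-J^*(x)\ge0,$$
and $A_x^*=\{a:\Delta(x,a)=0\}$ is the set of optimal actions at $x$. With $\Delta_\pi(x)=\Delta(x,\pi(x))$, we have
$$J^\pi-J^*=(I-\alpha P_\pi)^{-1}\Delta_\pi\ \ge\ \Delta_\pi. \tag{1}$$

## 3 Evolutionary Random Policy Search

The parameters are a population size $n\ge2$, a distribution $\mathcal P$ on $A$, an exploitation probability $q_0$, and search ranges $r_x>0$. Starting from a population $\Lambda_0$ of $n$ policies, iteration $k=0,1,\dots$ has two steps.

**Policy improvement with cost swapping.** Put $\bar J_k=\min_{\pi\in\Lambda_k}J^\pi$, componentwise. The *elite* action $\pi^k(x)$ minimizes $R(x,a)+\alpha P_x(a)\bar J_k$ over $\Lambda_k(x)=\{\pi(x):\pi\in\Lambda_k\}$. Ties go to the previous elite action, called the *incumbent*, and then to the lowest index.

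**Sampling.** The population $\Lambda_{k+1}$ consists of $\pi^k$ and $n-1$ new policies. Their actions are drawn independently and are called the *samples* of iteration $k+1$. With probability $1-q_0$, a sample at $x$ is *exploratory* and has law $\mathcal P$. Otherwise it is uniform on $B_x(\pi^k(x))$, where $B_x(a)$ is the ball in $A$ of radius $r_x$ about $a$.

Write
$$e_k=J^{\pi^k}-J^*,\qquad \bar e_k=\bar J_k-J^*,\qquad M_\varepsilon=\min\{k:\|e_k\|\le\varepsilon\},\qquad \nu=(n-1)(1-q_0).$$
The following lemma is contained in the proof of Theorem 1 of Hu et al. (2005).

**Lemma 1.** *For $k\ge1$, we have $0\le e_k\le\bar e_k\le e_{k-1}$. Moreover, $e_k(x)\le\Delta(x,a)+\alpha P_x(a)\bar e_k$ for every $a\in\Lambda_k(x)$.*

**Proof:** Let $T$ be the evaluation operator of $\pi^k$. Comparing at each state with the policy that attains $\bar J_k$ there gives $T\bar J_k\le\bar J_k$. Iterating gives $J^{\pi^k}\le T\bar J_k$. The claims follow from this, the choice of $\pi^k$, and $\pi^{k-1}\in\Lambda_k$. ∎

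## 4 Convergence of ERPS

### 4.1 A Preliminary Estimate

**Lemma 2.** *Let $q_0<1$. Suppose that $\mathcal P\{\Delta(x,\cdot)\le t\}\ge\min\{1,(t/\Theta)^\beta\}$ for all $x$ and $t>0$, where $\Theta,\beta>0$. Then there are $C,c>0$ such that, for all $\varepsilon,s>0$ and $k\ge1$,*
$$\Pr(\varepsilon^\beta M_\varepsilon>s)\le Ce^{-cs},\qquad \Pr(k\|e_k\|^\beta>s)\le Ce^{-cs}. \tag{2}$$
*For $\varepsilon$ below a threshold depending only on $\alpha,\nu,\beta,\Theta$ and $\sup R$,*
$$\mathrm E M_\varepsilon\le C_\beta\,\frac{H+\ln N}{\nu}\Big(\frac{\Theta H}{\varepsilon}\Big)^\beta, \tag{3}$$
*where $C_\beta$ depends only on $\beta$.*

**Proof:** For $u>0$ put
$$p(u)=1-\exp\big(-\nu\min_x\mathcal P\{\Delta(x,\cdot)\le u/H\}\big),\qquad \phi(s)=((s-u)^+)^H.$$
With probability at least $p(u)$, iteration $k$ has an exploratory sample $a$ at $x$ with $\Delta(x,a)\le(1-\alpha)u$. This event and the first such sample are independent of the past. On this event, Lemma 1 and convexity give
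$$\phi(e_k(x))\le\alpha^H\sum_yP_{x,y}(a)\phi(e_{k-1}(y)).$$
Otherwise $\phi(e_k(x))\le\phi(e_{k-1}(x))$. Since $\alpha^H<1/2$,
$$\max_x\mathrm E\phi(e_k(x))\le e^{-p(u)/2}\max_x\mathrm E\phi(e_{k-1}(x)). \tag{4}$$

Suppose that each $e_k(x)$ has $L^H$ norm at most $4u$. After $\lceil3H/p(u)\rceil$ more iterations, the norm of its excess over $u$ is at most $u$ by (4), so its own norm is at most $2u$. Apply this, in decreasing order, to the numbers $u_i=2^{i-1}\varepsilon$, $i\ge0$, that are below $H\sup R$. This takes $k_\varepsilon=\sum_i\lceil3H/p(u_i)\rceil$ iterations. Then (4) with $u=\varepsilon/2$, Markov's inequality, and a union bound give
$$\Pr(M_\varepsilon>k_\varepsilon+m)\le N e^{-p(\varepsilon/2)m/2},\qquad m=0,1,\dots \tag{5}$$

Finally, $1/p(u)\le1+1/\nu+(\Theta H/u)^\beta/\nu$, and $M_\varepsilon=0$ for $\varepsilon\ge H\sup R$. Summing a geometric series gives (3) and the first part of (2). The second part follows by taking $\varepsilon=(s/k)^{1/\beta}$. ∎

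**Remark 1:** Inequality (5) needs only $p(u)>0$ for all $u>0$. The assumptions of Theorem 2 of Hu et al. (2005) imply this, so (5) contains that theorem.

### 4.2 The Limit Law

We make three assumptions.

1. The set $A\subset\mathbb R^d$ is compact and convex with nonempty interior, and its metric comes from a norm $|\cdot|$. The functions $R$ and $P$ are continuous, $\mathcal P$ has a continuous positive density $f$, and $q_0<1$.
2. There is $\beta>0$ such that, for each $x$, the measure $t^{-\beta}\mathbf 1\{\Delta(x,a)\le t\}\,da$ converges weakly as $t\downarrow0$ to a finite nonzero measure $\sigma_x$. Also, $\sigma_x\{a':|a'-a|=r_x\}=0$ for each $a\in A_x^*$.
3. Almost surely, $\Lambda_0(x)\cap A_x^*=\emptyset$ for all $x$.

The measure $\sigma_x$ is carried by $A_x^*$, and the hypothesis of Lemma 2 holds for some $\Theta$. Given incumbent $a$, a sample at $x$ has density
$$g_x(a,a')=(1-q_0)f(a')+q_0\frac{\mathbf 1\{|a'-a|\le r_x\}}{\operatorname{vol}B_x(a)}.$$
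This density lies between two constants $0<g_-\le g_+<\infty$.

Let $S$ be the set of pairs $s=(\pi,z)$ with $\pi(x)\in A_x^*$ and $z_x>0$ for all $x$. Put $\Phi(\pi,z)=(I-\alpha P_\pi)^{-1}z$. Define a Markov jump process on $S$ as follows. Proposals $(a,y)$ to replace the component $(\pi(x),z_x)$ arrive at rate
$$(n-1)\,g_x(\pi(x),a)\,\sigma_x(da)\,\beta y^{\beta-1}dy. \tag{6}$$
A proposal is accepted if and only if
$$y+\alpha P_x(a)\Phi(s)<\Phi(s)(x). \tag{7}$$

Each jump is a policy improvement, so $\Phi$ does not increase. Accepted proposals have $y<\|\Phi(s)\|$, so the jump rate stays bounded along each trajectory. Let $\mathcal K$ be the Markov kernel that runs this process for one unit of time and then multiplies $z$ by $2^{1/\beta}$.

**Theorem 1.** *Under Assumptions 1–3, the kernel $\mathcal K$ has a unique invariant probability measure $\mu$. Let $\mathcal E=\Phi(s)$ with $s\sim\mu$. Then, as $k\to\infty$ and $\varepsilon\downarrow0$,*
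$$(\pi^k,k^{1/\beta}\Delta_{\pi^k})\Rightarrow\mu,\qquad k^{1/\beta}(J^{\pi^k}-J^*)\Rightarrow\mathcal E,\qquad \varepsilon^\beta M_\varepsilon\Rightarrow\|\mathcal E\|^\beta.$$
*In the last two limits all positive moments converge. In particular,*
$$\lim_{\varepsilon\downarrow0}\varepsilon^\beta\,\mathrm E M_\varepsilon=\mathrm E\|\mathcal E\|^\beta\in(0,\infty).$$

**Remark 2:** Suppose that $R$ and $P$ are twice continuously differentiable. Suppose also that each $A_x^*$ consists of finitely many interior points, no two at distance exactly $r_x$, at which the Hessian of $\Delta(x,\cdot)$ is positive definite. The sublevel sets are then asymptotically ellipsoids, and Assumption 2 holds with $\beta=d/2$. The mass of $\sigma_x$ at $a\in A_x^*$ is $2^{d/2}(\det\nabla_a^2\Delta(x,a))^{-1/2}$ times the volume of the Euclidean unit ball. Assumption 2 also allows boundary optima and continua of optimal actions. It makes $A_x^*$ a null set, so Assumption 3 holds whenever the initial actions have densities.

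**Proof:** Put $S_k=(\pi^k,k^{1/\beta}\Delta_{\pi^k})$, which almost surely lies in $A^X\times(0,\infty)^X$. By (1), $k^{1/\beta}e_k=\Phi(S_k)$.

*Step 1: tightness.* The upper tails of $k^{1/\beta}\Delta_{\pi^k}$ are controlled by (1) and (2). Every elite action is an initial action or a sample. Hence, for $c>0$,
$$\limsup_k\Pr\big(k^{1/\beta}\Delta_{\pi^k}(x)\le c\big)\le(n-1)g_+\sigma_x(A)c^\beta.$$
So $(S_k)$ is tight. Its subsequential limit laws form a nonempty tight family $\mathcal L$. They are carried by $S$, since $\Delta$ is continuous and $\Delta_{\pi^k}\to0$.

*Step 2: $\mathcal L\subset\mathcal L\mathcal K$.* Fix the scale $k$ and consider the Markov chain $(\pi^j,k^{1/\beta}\Delta_{\pi^j})_{j\ge k}$ on the time scale $(j-k)/k$. Start it from deterministic points $s_k=(\pi_k,z_k)$ converging to $s=(\pi,z)\in S$, and fix $c>\|\Phi(s)\|$. For large $k$, all its errors satisfy $\|e_j\|<ck^{-1/\beta}$.

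Call a sample *relevant* if its advantage is at most $ck^{-1/\beta}$. Other samples lose to the incumbent. An iteration contains a relevant sample with probability $O(1/k)$, and two or more with probability $O(1/k^2)$.

Suppose that iteration $j$ has exactly one relevant sample, namely $a$ at state $x$. We claim that it is accepted exactly when
$$\Delta(x,a)+\alpha P_x(a)e_{j-1}<e_{j-1}(x). \tag{8}$$
By (1), $\bar e_j$ and $e_{j-1}$ agree away from $x$. If they also agree at $x$, the claim is the selection rule. If not, Lemma 1 gives $e_j(x)<e_{j-1}(x)$, so the sample is accepted. A change at one state lowers the value only if (8) holds, so the claim is true in this case too.

Let $m_{x,k}$ be the image of $k\,da$ under $a\mapsto(a,k^{1/\beta}\Delta(x,a))$. Up to $O(1/k)$ in total variation, $k$ times the probability of a jump from $s_k$ at $x$ into $(da,dy)$ is
$$(n-1)g_x(\pi_k(x),a)\,\mathbf 1\{y+\alpha P_x(a)\Phi(s_k)<\Phi(s_k)(x)\}\,m_{x,k}(da,dy).$$
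By Assumption 2, $m_{x,k}$ converges weakly on $A\times[0,c]$ to $\sigma_x(da)\beta y^{\beta-1}dy$. The factor multiplying it is bounded. That factor converges along every convergent sequence of arguments $(a,y)$, except where $|a-\pi(x)|=r_x$ or where (7) is an equality. Both exceptional sets are null for the limit measure. The jump measures therefore converge weakly to the one defined by (6) and (7).

The limiting jump rate is positive, since at a state maximizing $\Phi(s)$ every $y<\|\Phi(s)\|/H$ is accepted. So the first holding time and the next state converge jointly in law. This holds for every convergent sequence of starting points, so by induction it holds for any fixed number of jumps. The rates are uniformly bounded, and the limit process almost surely does not jump at time 1. Thus, for $k'\in\{2k,2k+1\}$, the law of $S_{k'}$ converges to $\mathcal K(s,\cdot)$.

Now take any convergent subsequence $(S_{k'})$. Pass to a further subsequence along which $S_{\lfloor k'/2\rfloor}$ converges, say to $\mu'\in\mathcal L$. The limit of $S_{k'}$ is then $\mu'\mathcal K$.

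*Step 3: minorization.* Let $S_{c,C}=\{(\pi,z)\in S:c\le z_x\le C\text{ for all }x\}$, where $0<c<C$. We construct a nonzero measure $\xi$ with $\mathcal K(s,\cdot)\ge\xi$ for all $s\in S_{c,C}$. This is the small-set condition of Markov chain theory (Meyn and Tweedie 1993).

Only proposals with $y\le HC$ matter. Generate them from two independent Poisson processes. The first has intensity (6) with $g_-$ in place of $g_x$. The second has $g_+-g_-$ in its place and is thinned according to the current state.

Choose sets $U_x\subset A_x^*$ with $\sigma_x(U_x)>0$ on which the rows $P_x(a)$ differ by at most $1/(5H)$ in $\ell^1$. Put $\zeta=c/(5H)$, and choose $m$ with $\alpha^mC<\zeta$. With positive probability, all of the following occur during $[0,1]$:

- The second process has no points.
- The first consists of $m+1$ successive rounds, each with one proposal at every state $x$, with $a\in U_x$.
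- The proposals have $y\in(3\zeta,4\zeta)$ in the first $m$ rounds and $y\in(\zeta,2\zeta)$ in the last.

After a proposal at $x$, accepted or not, $\Phi(x)$ is at most $y$ plus $\alpha$ times the previous $\|\Phi\|$. So after $m$ rounds,
$$\|\Phi\|\le4H\zeta+\alpha^mHC<5H\zeta=c.$$
Since $z\le\Phi$, every original component has been replaced by then.

In the last round, each proposal has a value of $y$ smaller than the current one by more than $\zeta$. Its row changes the left side of (7) by at most $\|\Phi\|/(5H)<\zeta$. Hence all these proposals are accepted. On this event the final state does not depend on $s$, which gives $\xi$.

*Step 4: uniqueness.* We show that a nonempty tight family $\mathcal L$ on $S$ with $\mathcal L\subset\mathcal L\mathcal K$ has one element. Suppose that its diameter in total variation is $D>0$. Choose $S_{c,C}$ of mass at least $1-D/2$ under every member, and take $\xi$ from Step 3.

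Let $\mu_1,\mu_2\in\mathcal L$ be at distance $D'\le D$. The positive and negative parts of $\mu_1-\mu_2$ have mass $D'$, and each gives $S_{c,C}$ mass at least $D'-D/2$. So the distance between $\mu_1\mathcal K$ and $\mu_2\mathcal K$ is at most
$$D'-(D'-D/2)\xi(S)\le D-\tfrac12D\,\xi(S).$$
This contradicts $\mathcal L\subset\mathcal L\mathcal K$.

Thus $S_k$ converges to an invariant law $\mu$. The same argument applied to a pair of invariant laws shows that $\mu$ is unique. Continuity of $\Phi$ gives $k^{1/\beta}e_k\Rightarrow\mathcal E$. For $k=\lfloor t\varepsilon^{-\beta}\rfloor$, monotonicity gives
$$\Pr(\varepsilon^\beta M_\varepsilon\le t)=\Pr(k\|e_k\|^\beta\le k\varepsilon^\beta),$$
and $k\varepsilon^\beta\to t$. This gives the limit of $M_\varepsilon$. Moments converge by (2), and $\mathcal E\ge z>0$. ∎

### 4.3 Unique Optimal Actions

Let $\hat e_k$ be the error of an optimal policy for the MDP restricted, at each state, to all actions that have appeared there up to iteration $k$. This is the best accuracy obtainable from the same samples with unlimited memory and computation.

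**Theorem 2.** *Under Assumptions 1–3, suppose that $A_x^*=\{\pi^*(x)\}$ for every $x$. Put $G=(I-\alpha P_{\pi^*})^{-1}$ and*
$$\lambda_x=(n-1)\,\sigma_x(A)\Big[(1-q_0)f(\pi^*(x))+\frac{q_0}{\operatorname{vol}B_x(\pi^*(x))}\Big].$$

*(a) The limit $\mathcal E$ has the law of $GZ$, where the $Z_x$ are independent and $\Pr(Z_x>z)=\exp(-\lambda_xz^\beta)$.*

*(b) We have $k^{1/\beta}\|e_k-\hat e_k\|\to0$ in probability.*

*(c) With probability one,*
$$\limsup_{k\to\infty}\Big(\frac{k}{\ln\ln k}\Big)^{1/\beta}\|e_k\|=\gamma:=\max\Big\{\|Gz\|:z\ge0,\ \sum_x\lambda_xz_x^\beta\le1\Big\}.$$

**Remark 3:** Local search with a fixed range changes the constants but not the exponent. Since the $Z_x^\beta$ are exponential, part (a) gives
$$\lim_{\varepsilon\downarrow0}\varepsilon^\beta\,\mathrm E M_\varepsilon\le H^\beta(1+\ln N)/\min_x\lambda_x. \tag{9}$$

**Proof:** (a) Condition (7) reduces to $y<z_x$. So $\mathcal K$ maps $z$ to $2^{1/\beta}\min(z,Z)$, componentwise, with $Z$ independent of $z$. This map preserves the law of $Z$.

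For (b) and (c) we first prove a pathwise comparison. Let $Y_k(x)$ be the least advantage of any action that has appeared at $x$ up to iteration $k$. Let $Y_{m,k}(x)$ be the least advantage among the samples at $x$ in iterations $m+1,\dots,k$. Put
$$D_x(a)=\alpha\big(P_x(a)-P_x(\pi^*(x))\big),\qquad \omega(t)=\max_x\sup_{a:\,\Delta(x,a)\le t}\|D_x(a)\|_1.$$
By compactness and uniqueness, $\omega(t)\to0$ as $t\to0$. Write $w_m=\omega(\|e_m\|)\|e_m\|$.

The elite action $a_j=\pi^j(x)$ minimizes $Q_j(a)=\Delta(x,a)+D_x(a)\bar e_j$ over $\Lambda_j(x)$. For $j>m$, its advantage is at most $\|e_m\|$, so
$$Q_{j+1}(a_{j+1})\le Q_{j+1}(a_j)\le Q_j(a_j)+\omega(\|e_m\|)\,\|\bar e_j-\bar e_{j+1}\|.$$
The vectors $\bar e_j$ decrease, so the last terms sum to at most $Nw_m$.

If $a$ is a sample at iteration $i\in(m,k]$ with $\Delta(x,a)\le\|e_m\|$, then $Q_i(a_i)\le\Delta(x,a)+w_m$. Hence $\Delta(x,a_k)\le\Delta(x,a)+(N+2)w_m$. For samples with larger advantage this inequality is trivial.

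Any policy $\pi$ with error $e$ satisfies $\|e-G\Delta_\pi\|\le H\omega(\|e\|)\|e\|$, by (1). Combining these facts,
$$GY_k-Hw_m\ \le\ \hat e_k\ \le\ e_k\ \le\ GY_{m,k}+(N+3)Hw_m. \tag{10}$$

(b) Take $m=\lfloor\delta k\rfloor$ with $0<\delta<1/2$. By (2), $k^{1/\beta}w_m\to0$ in probability. Splitting at the level $zk^{-1/\beta}$ gives
$$\limsup_k\Pr\big(Y_{m,k}(x)\ne Y_k(x)\big)\le C\delta z^\beta+e^{-cz^\beta},$$
with constants independent of $\delta$ and $z$. Take $z$ large and then $\delta$ small, and use (10).

(c) Put $\psi_k=(\ln\ln k/k)^{1/\beta}$ and $I(z)=\sum_x\lambda_xz_x^\beta$. By (2), the Borel–Cantelli lemma along powers of two, and monotonicity, $\|e_k\|=O(\psi_k)$ almost surely. Hence $\pi^k\to\pi^*$ and $w_{\lfloor\delta k\rfloor}=o(\psi_k)$ almost surely.

Fix a vector $z\ge0$ and $\delta\in(0,1)$. Call a sample $a$ at $x$ *$k$-good* if $\Delta(x,a)<z_x\psi_k$. By Assumptions 1 and 2, there is a neighborhood $\mathcal U$ of $\pi^*$ with the following property for large $k$. Given an incumbent policy in $\mathcal U$, the probability that an iteration has no $k$-good sample lies between
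$$\exp\big(-(1+\delta)I(z)\psi_k^\beta\big)\quad\text{and}\quad\exp\big(-(1-\delta)I(z)\psi_k^\beta\big). \tag{11}$$

For the upper bound, let $\gamma'>\gamma$. There is a finite set of vectors $z$ with $I(z)>1$ such that every $y\ge0$ with $\|Gy\|\ge\gamma'$ dominates one of them. To obtain it, scale $y$ down until $\|Gy\|=\gamma'$ and round down to a fine grid. Choose $\delta$ so that $(1-\delta)^2I(z)>1$ for all these vectors, and put $m=\lfloor\delta k\rfloor$.

By (11), the probability that $Y_{m,k}\ge z\psi_k$ and $\pi^m,\dots,\pi^{k-1}\in\mathcal U$ is at most $(\ln k)^{-(1-\delta)^2I(z)}$. This is summable along any geometric sequence of $k$. Along such a sequence, (10) therefore gives $\limsup\|e_k\|/\psi_k\le\gamma'$. Monotonicity, with the ratio of the sequence tending to 1 and $\gamma'\downarrow\gamma$, gives the upper bound.

For the lower bound, take $z$ and $\delta$ with $(1+\delta)I(z)<1$, and put $k_i=i^{2i}$. Consider the event that, during $(k_{i-1},k_i]$, no $k_i$-good sample is drawn while the incumbent is in $\mathcal U$. By (11), its conditional probability given the past is at least $(2i\ln i)^{-(1+\delta)I(z)}$. These bounds have infinite sum, so the event occurs infinitely often by the conditional Borel–Cantelli lemma.

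The probability of a $k_i$-good sample up to iteration $k_{i-1}$ is $O(i^{-2}\ln i)$, which is summable. The initial advantages are positive, and the incumbent eventually stays in $\mathcal U$. Hence $Y_{k_i}\ge z\psi_{k_i}$ infinitely often. By (10) the limit superior is at least $\|Gz\|$. Taking the supremum over $z$ completes the proof. ∎

## 5 Worst-Case Performance

The preceding results fix the MDP and let $\varepsilon$ tend to zero. We now allow the MDP to depend on $\varepsilon$. Let $A=[0,1]^d$ with the maximum norm. Let $\mathcal C$ be the class of MDPs with $N$ states, discount factor $\alpha$, and $0\le R\le1$, in which $R(x,\cdot)$ and $P_x(\cdot)$ are $L$-Lipschitz, the latter in $\ell^1$.

**Theorem 3.** *Let $\mathcal P$ be uniform, $q_0<1$, $r_x=r\le1/3$, $L\ge50$, $\alpha\ge1/2$, and $N\ge2$. There are $c_d,C_d>0$, depending only on $d$, such that for all sufficiently small $\varepsilon$,*
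$$c_d\,\frac{\min\{H,N/\ln N\}+\ln N}{\nu}\Big(\frac{LH^2}{\varepsilon}\Big)^d\le\sup\mathrm E M_\varepsilon\le C_d\,\frac{H+\ln N}{\nu}\Big(\frac{LH^2}{\varepsilon}\Big)^d.$$
*The supremum is over $\mathcal C$ and over initial populations. The threshold for $\varepsilon$ may depend on all the parameters.*

**Remark 4:** The factor $(LH^2/\varepsilon)^d$ is the usual size of an action grid of accuracy $\varepsilon$ (cf. Chow and Tsitsiklis 1991). The difficult part is the further factor $H$ in the lower bound, which has no counterpart in (9). In a Lipschitz MDP, a large one-step improvement is shared by many nearby actions and is found quickly. The example must therefore keep all such improvements small while making ERPS repeatedly discard the good actions it has found. Chains that can be improved only in order, and that are periodically reset, also appear in the lower bounds of Friedmann, Hansen, and Zwick (2011) for randomized pivoting.

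The proof occupies the rest of this section, and the notation introduced in it is local.

### 5.1 The Upper Bound and the Logarithmic Term

In $\mathcal C$, an optimal policy $\pi^*$ exists and
$$\Delta(x,a)\le(L+\alpha LH)|a-\pi^*(x)|=LH|a-\pi^*(x)|.$$
So (3) applies with $\beta=d$ and $\Theta=LH$. This proves the upper bound.

Both lower-bound examples have an absorbing *trap* with cost 1 per step, and zero cost elsewhere. In the first example, each of the other $N-1$ states moves to the trap with probability
$$\min\Big\{1,\ \tfrac L2|a|,\ 5\varepsilon/H^2+\tfrac L2(0.9-a_1)^+\Big\}$$
and otherwise stays where it is. Start all policies at an action with $a_1=1$. The error at each of these states is then $5\alpha\varepsilon/(1+5\alpha\varepsilon/H)>\varepsilon$.

An incumbent changes only after a sample with $|a|<10\varepsilon/(LH^2)$, and such a sample must be exploratory. It occurs with probability at most $p=\nu(10\varepsilon/(LH^2))^d$ per iteration. After $\lfloor\ln N/(2p)\rfloor$ iterations, each state is independently unchanged with probability at least $1/N$. So some state is unchanged with probability at least $1/2$. This proves the $\ln N$ term.

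It remains to prove the term $\min\{H,N/\ln N\}$. We may assume that it exceeds a large constant depending on $d$.

### 5.2 The Construction

Choose an integer $\ell\ge5$, depending only on $d$, so large that
$$T=\lceil16\cdot301^d\ln(2000\ell)\rceil\quad\text{satisfies}\quad (5T+6)^\ell/\ell!\le1/2000.$$
Let $K=\lfloor c\min\{H,N/\ln N\}\rfloor\ge4$ and $W=\lceil C\ln K\rceil$. Here $C$ is a large absolute constant. The constant $c=c(d)$ is small enough that $4K\ell\le H$ and $KW\ell+2K+4\le N$. Put
$$\rho=\frac{200\ell\varepsilon}{LH^2},\qquad\delta=\rho^{2d},\qquad B=10K+400,\qquad Q=2K\ell.$$
We take $\varepsilon$ small enough that $\delta\ell<1$ and $B\rho<1/100$.

For $1\le j\le K$, let $I_j$ be the set of integers $i\le j-2$ with $i\equiv2j\pmod4$. Let $i(j)=\max I_j$, which lies in $[j-5,j-2]$. Take independent $\theta_j$, uniform on $[1,2]$, and put
$$F_j=100+10(j-i(j)),\qquad D_j=F_j-\theta_j\in[118,149].$$

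We first define an acyclic undiscounted problem with terminal state $o$. For $1\le j\le K$, *block* $j$ consists of $W$ *paths*. Path $w$ has states $(j,w,t)$ at *positions* $t=1,\dots,\ell$. The table gives the successor and base cost of each available option.

| State | Option 0 | Option 1 | Option 2 |
|---|---|---|---|
| guard $g$ | $o$; $0$ | | |
| guard $h_0$ | $g$; $0$ | | |
| $h_j$, $1\le j\le K$ | | $(j,w,\ell)$, $w$ uniform; $0$ | |
| $s_i$, $1\le i\le K$ | | $h_i$; $0$ | $s_{i-4}$; $40$ |
| $(j,w,t)$ | $(j,w,t-1)$; $0$ | $h_{j-1}$; $D_j+\delta t$ | $s_{i(j)}$; $F_j+\delta(\ell-t)$ |

Here $(j,w,0)=h_{j-1}$, and $h_i=s_i=h_0$ for $i\le0$. The *level* of a state is the length of the longest route from it to $o$. It is at most $Q$.

Let $A_0=[0,\rho]^d$, $A_1=\{0.45\le a_1\le0.55\}$, and $A_2=\{a_1\ge0.9\}$. If the options available at $x$ have base costs $b_i$, then action $a$ costs
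$$\tilde c(x,a)=\min\big\{B,\ \min_i\,(b_i+\operatorname{dist}(a,A_i)/\rho)\big\}.$$
An action of cost below $B$ is within $B\rho$ of exactly one $A_i$, and we say that it has *type* $i$.

The transition row $\tilde P_x(a)$ is that of option 0, 1, or 2 when $a_1$ lies in $[0,0.2]$, $[0.4,0.6]$, or $[0.8,1]$, respectively. It is linear in $a_1$ in between. A missing option borrows the row of an available one. Every state has an action of cost zero, so the optimal value is zero.

To obtain an MDP in $\mathcal C$, make $o$ absorbing, add the trap, and pad with absorbing states. Put $\kappa=2Q/H\le1$, $\eta=\varepsilon/K$, and $\chi(x)=(1-1/Q)^{\text{level}(x)}\ge1/4$. For each state $x$ in the table and each successor $y$, set
$$P_{x,x}=\frac{1-\kappa}{\alpha},\qquad P_{x,y}(a)=\frac{\kappa\chi(x)}{\alpha\chi(y)}\tilde P_{x,y}(a),\qquad P_{x,\text{trap}}(a)=\frac{\kappa\eta\chi(x)}{\alpha H}\tilde c(x,a).$$
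When $\eta B\le1$, these sum to at most $(1-\kappa/Q+1/H)/\alpha=1$. Send the remaining mass to $o$. The Lipschitz constant of the rows is at most $2(20+L/25)\le L$.

Substitution shows that $J^\pi=\eta\chi V^\pi$ on these states, where $V^\pi$ is the total cost in the acyclic problem. It also shows that the improvement step ranks actions identically in the two problems. We may therefore analyze ERPS in the acyclic problem.

Start with $n$ copies of a policy that uses $A_0$ at the guards and is optimal among actions in $A_1\cup A_2$ elsewhere. Using option 2 wherever it is available shows that the values of this policy are below $B$. Hence every elite action has a type. The actions at $g$ and at the $h_j$ never change.

For the value $V$ of the current elite, write
$$v_j=V(h_j),\qquad u_j=v_j-v_{j-1},\qquad m_j=v_j-10j,\qquad c_j=100+10j+\min_{i\in I_j}m_i.$$
The options at the states $s_i$ give
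$$F_j+V(s_{i(j)})\ge c_j. \tag{12}$$

### 5.3 Typical Samples

A *hit* is a sample in $[0,301\rho]^d$ at a path state. Since $r\le1/3$, a hit is exploratory unless the incumbent at that state has type 0. Divide the iterations into *windows* of length
$$b=\big\lfloor1/(8\nu(301\rho)^d)\big\rfloor.$$
With probability tending to one as $\varepsilon\to0$, the following hold throughout the first $K$ windows.

- **(R1)** No newly drawn policy has type 0 at both guards.
- **(R2)** In any $\lceil\ln^2\rho\rceil$ consecutive iterations, every state receives samples in both $A_1$ and $A_2$.
- **(R3)** Any two hits are more than $Q\lceil\ln^2\rho\rceil$ iterations apart.
- **(R4)** Every elite satisfies $|v_{j-1}+D_j-c_j|>\delta\ell$ for all $j$.

Indeed, there are $O(\rho^{-d})$ iterations, and sampling densities lie between $1-q_0$ and $r^{-d}$. Union bounds give (R1)–(R3). For (R4), the evolution of $v_{j-1}$ and $c_j$ does not involve $\theta_j$, because the problem is acyclic. So each inequality fails with probability at most $2\delta\ell=O(\rho^{2d})$.

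With probability at least $3/4$, the following also hold, for every block and every run of consecutive windows beginning in one of the first $K$.

- **(S1)** In $T$ windows, at least 99.9% of the paths receive an exploratory sample in $A_0$ at each position.
- **(S2)** In $5T+6$ windows, at most 0.1% of the paths receive exploratory hits at positions $1,\dots,\ell$ at strictly increasing iterations.
- **(S3)** In two windows, at most half of the paths receive an exploratory hit at position $\ell$.

For one path, the failure probability in (S1) is at most $\ell\exp(-\nu\rho^dbT)\le1/2000$. The probability in (S2) is at most $(5T+6)^\ell/\ell!\le1/2000$, and that in (S3) is at most $1/4$. Exploratory samples on different paths are independent. Hoeffding's inequality and a union bound over $3K^2$ events give the claim when $C$ is large.

From now on we assume all seven properties. The remaining argument is deterministic.

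### 5.4 The Trajectory

Every route from a state above the guards passes through both guards. By (R1), each newly drawn policy has value at least $B$ at all such states, while the elite has value zero at the guards. So cost swapping has no effect. An action is judged by its *lookahead* $\tilde c(x,a)+\tilde P_x(a)V$, where $V$ is the value of the incumbent policy.

Call an elite *settled* if no action of type 1 or 2 improves on it. The initial policy is settled. For a settled policy, (12) is an equality, and for $t\ge1$,
$$\min\{v_{j-1},c_j\}\le V(j,w,t)\le\min\{v_{j-1}+D_j+\delta t,\ c_j+\delta(\ell-t)\}. \tag{13}$$

**Lemma 3.** *A settled elite changes only at a hit. It is then settled again within $Q\lceil\ln^2\rho\rceil$ iterations, and the only new action of type 0 that it can acquire is the hit itself.*

**Proof:** Let $V^0$ be the settled value. By (13), $V^0(j,w,t)-V^0(j,w,t-1)\le150$. A type 0 sample at a path state that is not a hit costs more than 300. This proves the first claim.

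Relative to $V^0$, the hit gains at most 150. The old actions, and actions of types 1 and 2, gain nothing. A route visits each state at most once, so any policy made of these actions has value at least $V^0-150$. Elite values are also at most $V^0$. The differences $V(j,w,t)-V(j,w,t-1)$ thus remain at most 300, and no other type 0 action is accepted before the next hit.

Once all lower levels have stopped changing, (R2) settles the next level within $\lceil\ln^2\rho\rceil$ iterations. By (R3), all levels settle before another hit occurs. ∎

A *snapshot* is either the initial policy, dated 0, or the settled elite following a hit, dated by the iteration of that hit. We consider only dates up to $Kb/2$.

Block $j$ is *open* if $v_{j-1}+D_j<c_j$, and *closed* otherwise. By (R4), a snapshot has no type 2 action in an open block and no type 1 action in a closed block. A path is *complete* if all its actions have type 0. A block is *empty* if none of its actions has type 0, and *sparse* if at most 0.1% of its paths are complete.

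**Lemma 4.** *Suppose that blocks $1,\dots,f$ are open in a snapshot. From then on they remain open, and each of their states that receives a sample in $A_0$ keeps an action in $A_0$. Moreover, $u_j\ge0$ for $j\le f$, $u_j\le2$ for $j<f$, and $c_j=v_{i(j)}+F_j$ for $j\le f+1$.*

**Proof:** We always have $c_j\le v_{i(j)}+F_j$. So (R4) and (13) give the following in the snapshot, for $1\le j\le f$:

1. Block $j$ has no type 2 action.
2. $V(j,w,t)-v_{j-1}\le D_j+\delta t$.
3. $u_{i(j)+1}+\dots+u_{j-1}<\theta_j-\delta\ell$.

Properties 1 and 3 imply the stated bounds on $u_j$. Thus $m_i$ decreases for $i<f$, which gives the formula for $c_j$. By property 3 the blocks are open. By (12) and property 2, every type 2 action in them is worse than the incumbent.

So property 1 holds at the next iteration. Induction on $t$ then shows that the relative values $V(j,w,t)-v_{j-1}$ do not increase. Neither do the $u_j$, which are their averages at $t=\ell$. Hence all three properties persist.

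Finally, an action in $A_0$ has lookahead $V(j,w,t-1)<v_{j-1}+D_j+\delta t$. It is therefore strictly better than every action outside $A_0$. ∎

**Lemma 5.** *In a closed block $j$ of a snapshot, the type 0 positions of each path form an initial segment of $1,\dots,\ell$. If also $v_{j-1}>c_j+1$, the block is empty.*

**Proof:** If position $t-1$ has type 2, its value is $c_j+\delta(\ell-t+1)$. By (13), position $t$ then cannot have type 0. Likewise, position 1 cannot have type 0 if $v_{j-1}>c_j+1$. ∎

**Lemma 6.** *Suppose that, in a snapshot, blocks $1,\dots,f$ are open and all later blocks are sparse, where $f\ge0$. Put $m_*=\min_{i\le f}m_i$. Then:*

*(a) $m_j\ge m_*+99$ for $j>f$.*

*(b) All blocks $j\ge f+2$ are closed.*

*(c) If block $f+1$ is open, every block $j\ge f+3$ with $2j\equiv f\pmod4$ is empty.*

**Proof:** At position $\ell$, an incomplete path has value at least $\min\{c_j,v_{j-1}+D_j\}$. A complete path has value at least $v_{j-1}$. So for a sparse block,
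$$v_j\ge\min\{c_j,\ v_{j-1}+D_j\}-1. \tag{14}$$
Also,
$$v_{j-1}+D_j-10j\ge m_{j-1}+108. \tag{15}$$

(a) If $m_i\ge m_*$ for all $i<j$, then $c_j-10j\ge m_*+100$. The claim follows from (14) and (15) by induction on $j$.

(b) By Lemma 4, $m_*\ge m_{f-1}-10$. The set $I_j$ contains some $i\in[f-4,f-1]$, and $m_i\le m_{f-1}+30$. So $c_j-10j\le m_*+140$. By (a), the right side of (15) is at least $m_*+207$.

(c) Now Lemma 4 gives $u_i\le2$ for all $i\le f$. So $m_*=m_f$, and $m_i\ge m_f+16$ for $i\le f-2$. Every index in $I_{j-1}$ is at most $f-2$ or at least $f+2$, while $f\in I_j$. Together with (a), this gives $c_{j-1}\ge c_j+6$. Blocks $j-1$ and $j$ are closed by (b). Hence $v_{j-1}\ge c_j+5$ by (14), and Lemma 5 applies. ∎

In the initial policy all blocks are empty. Block 1 is open because $D_1<F_1=c_1$, and the others are closed by Lemma 6 with $f=0$. Let $\tau_i$ be the date at which block $i$ opens, with $\tau_i=0$ for $i\le1$.

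**Lemma 7.** *In every snapshot, the open blocks are $1,\dots,f$ for some $f$, and all later blocks are sparse. For $1\le i<f$, we have $b<\tau_{i+1}-\tau_i\le(T+1)b$. For $i<f$, the blocks $j\ge i+3$ with $2j\equiv i\pmod4$ are empty at date $\tau_{i+1}$.*

**Proof:** The claims hold initially. Suppose that they hold up to a snapshot with $f$ open blocks, and let the next snapshot have date $k$. The spacing of the $\tau_i$ gives $f\le K/2+1<K$.

First, $k\le\tau_f+(T+1)b$. Otherwise $T$ whole windows lie strictly between $\tau_f$ and $k$. By (S1), (13), and Lemma 4, the earlier snapshot then has $u_j\le0.15$ for all $j\le f$. So $v_f-v_{i(f+1)}\le0.6<\theta_{f+1}$. The formula for $c_{f+1}$ in Lemma 4 shows that block $f+1$ was already open, a contradiction.

Second, let $j>f$, and choose $i\in[f-5,f-2]$ with $i\equiv2j\pmod4$. Block $j$ was empty at date $\tau_{i+1}$, and $k-\tau_{i+1}\le5(T+1)b$. By Lemmas 3 and 5, a path that is complete at date $k$ has since received exploratory hits at positions $1,\dots,\ell$ in order. By (S2), block $j$ is sparse at date $k$. Lemma 6 now shows that only block $f+1$ can have opened, and that the required blocks are empty if it has.

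Third, suppose that block $f+1$ opens at date $k$. Then $u_f\le2$. Every incomplete path of block $f$ has value at least $v_{f-1}+118$ at position $\ell$, so more than 98% of its paths are complete. In the snapshot preceding $\tau_f$, or the initial one if $f=1$, at most 0.1% had type 0 at position $\ell$, by sparseness and Lemma 5. So more than half received an exploratory hit there during $[\tau_f,k]$. By (S3), $k-\tau_f>b$. ∎

**Completion of the proof of Theorem 3:** The last snapshot dated at most $Kb/2$ has $f\le K/2+1$ open blocks. Since $m_*\ge-10f$, Lemma 6(a) gives
$$v_K\ge10K-10f+99>4K.$$
The elite at iteration $\lfloor Kb/2\rfloor$ either equals this snapshot or precedes it, so its value is at least as large. Its error at $h_K$ in the discounted MDP therefore exceeds $\eta\cdot\frac14\cdot4K=\varepsilon$.

For small $\varepsilon$, the seven properties hold together with probability at least $1/2$, averaged over the $\theta_j$. Some fixed choice of the $\theta_j$ thus gives
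$$\mathrm E M_\varepsilon\ge\frac{Kb}{4}\ge c_d\,\frac{\min\{H,N/\ln N\}}{\nu}\Big(\frac{LH^2}{\varepsilon}\Big)^d.$$
Taking the worse of the two examples proves the lower bound. ∎

## 6 Conclusions and Future Work

Under Assumptions 1–3, the running time of ERPS has a limit law on the scale $\varepsilon^{-\beta}$, even when optimal actions are tied. With unique optimal actions the constants are explicit, and keeping only one action per state costs nothing asymptotically. In the Lipschitz class of Theorem 3, when $N/\ln N\ge H$, the worst case exceeds the size of the action grid by a factor of exact order $(H+\ln N)/\nu$.

Three questions remain open. The bounds of Theorem 3 do not match when $N/\ln N$ is much smaller than $H$. Theorem 1 requires the same exponent $\beta$ at all states, and with ties it characterizes the limit without giving a closed form. Finally, our limit laws and lower bound concern fixed search ranges, so the exact rate of the adaptive variant of Hu et al. (2005) is still unknown.
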